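\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks
\title{Parametric tests based on sample spacings of dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we observe a stationary time series whose marginal distribution lies in a smooth parametric family. The limit laws of spacings estimators and tests in this setting have been an open problem. We find them for simple spacings, for overlapping spacings of any fixed order, and for nearest neighbour spacings on a cube. The series is assumed to be absolutely regular at the rate classically required for a central limit theorem for the score, and to have absolutely continuous pairs, bounded mean cluster sizes and few near ties. Dependence then adds the same term to the asymptotic covariance of the estimator, whichever convex function and order are used. For bounded scores, our condition asks that near ties of width $t$ have probability $o(\sqrt t)$. This is sharp in the univariate case: for every admissible convex function other than the logarithmic one, there are $1$-dependent series with probability $O(\sqrt t)$ for which the size of the test comes arbitrarily close to one. The limit laws follow from a general central limit theorem for local statistics of a dependent sample.\\~\\
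\textit{Keywords:} Absolute regularity, asymptotic distribution, generalised spacings estimator, hypothesis test, Lindeberg method, nearest neighbour, sample spacings.
\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be consecutive terms of a strictly stationary sequence with marginal distribution function $F_\eta$, a member of a known absolutely continuous family $\{F_\theta:\theta\in\Theta\subset\mathbb R^p\}$. No model is assumed for the dependence. We wish to estimate $\eta$ and to test hypotheses about it. Write $X_{j:n}$ for the order statistics, with the circular conventions $F_\theta(X_{0:n})=0$ and $F_\theta(X_{n+1+j:n})=1+F_\theta(X_{j:n})$. For a fixed integer $m\ge1$ and a convex function $\phi$, put
\begin{equation}\label{S}
\xi_j(\theta)=\frac{n+1}{m}\{F_\theta(X_{j+m:n})-F_\theta(X_{j:n})\},\qquad S_n(\theta)=\sum_{j=0}^n\phi(\xi_j(\theta)).
\end{equation}
A minimiser $\hat\theta_n$ of $S_n$ is a generalised spacings estimator, and large values of $S_n(\theta_0)-S_n(\hat\theta_n)$ speak against $H_0:\eta=\theta_0$.

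For independent and identically distributed (iid) data these procedures are well understood. Cheng and Amin (1983) and Ranneby (1984) introduced the estimator with $\phi=-\log$, and Ghosh and Jammalamadaka (2001) obtained its limit law for general $\phi$. Ekstr\"om (2013) found the chi-square limit of the test statistic. Disjoint spacings of higher order were treated by Ekstr\"om et al.\ (2020) and by Singh and Misra (2021). The latter also gave multivariate tests, building on Kuljus and Ranneby (2020).

Much less is known under dependence. Yu and Ekstr\"om (2000) proved consistency under mixing conditions, and Young and Dunson (2019) proved consistency of a nearest neighbour entropy estimator. Kuljus and Ranneby (2021) applied spacings to semi-Markov processes, whose holding times are conditionally independent. Singh and Misra (2021, end of Section~3) record the limit laws of the estimator and of the tests for mixing sequences as unresolved. The obstacle is that the classical proofs represent spacings by independent exponential variables, and a dependent sample has no such representation. A Poisson limit for the sample near each point is not enough either, since the mean of each summand must be correct to order $o(n^{-1/2})$.

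We solve this problem for absolutely regular sequences satisfying conditions (D1)--(D4) below. Let $I$ be the Fisher information, $\Gamma$ the long-run covariance of the score, and $\sigma^2I^{-1}$ the asymptotic covariance of $\hat\theta_n$ for iid data. For smooth families with compact $\Theta$ we show that
\[
\sqrt n(\hat\theta_n-\eta)\dto N\big(0,\ \sigma^2I^{-1}+I^{-1}(\Gamma-I)I^{-1}\big),
\]
and that the test statistics converge to weighted sums of chi-square variables. If the score is bounded and the bivariate copula densities are uniformly bounded, summable mixing coefficients suffice. We also show that no mixing condition can suffice by itself, unless $\phi$ is logarithmic. Near ties must be rare, and for bounded scores we determine exactly how rare.

The main tool is a central limit theorem for statistics whose response to one additional point is determined near that point. This idea of locality comes from the stabilisation theory for independent points of Penrose and Yukich (2001), which Baryshnikov et al.\ (2009) applied to spacings. We replace the dependent points by independent ones, one at a time. Lindeberg's method was developed for nonlinear functions by Chatterjee (2006), among others, and our summation over lags is that of Rio (1995). It has long been known that weak dependence has little effect on kernel density estimators (Takahata and Yoshihara 1987; Neumann 1998). Those estimators are linear in the empirical measure, whereas a spacing depends on the absence of all other observations from an interval.

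Throughout, $C$ and $c$ are positive constants not depending on $n$, and $N_1,N_2,\ldots$ are independent standard normal variables. Dots denote derivatives in $\theta$.

Sections 2 and 3 treat univariate and multivariate distributions. Section 4 states the general limit theorem, Section 5 gives examples, and Section 6 is a discussion. The proofs are in the Appendix.

\section{Tests for Univariate Distributions}
Let $Z_j$ be iid standard exponential variables, $\zeta_j=(Z_{j+1}+\cdots+Z_{j+m})/m$ and $\zeta=\zeta_0$. Define $\psi(x)=x\phi'(x)$ and
\[
\mu=\E\psi(\zeta),\qquad b=\E\zeta^2\phi''(\zeta),\qquad
\sigma^2=\frac1{b^2}\Big\{\sum_{|j|<m}\Cov(\psi(\zeta_0),\psi(\zeta_j))-\mu^2-2\mu b\Big\}.
\]
We shall see that $\sigma^2\ge1$. For testing $H_0:\eta=\theta_0$ we use
\begin{equation}\label{T}
\tilde T_n(\theta_0)=\frac{2}{b\sigma^2}\Big\{S_n(\theta_0)-\inf_{\theta\in\Theta}S_n(\theta)\Big\},
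\end{equation}
which is normalised to have a $\chi^2_p$ limit for iid data.

\subsection{Main Results}
Let $f_\theta$ be the density of $F_\theta$. For $0<u<1$ put
\[
\ell_\theta(u)=(f_\theta/f_\eta)(F_\eta^{-1}(u)),\qquad w=\dot\ell_\eta,\qquad Q_\alpha(u)=\{u(1-u)\}^{-\alpha}.
\]
Fix $s\in[0,1/2)$. The assumptions on $\phi$ and on the model are as follows.
\begin{itemize}
\item[(A1)] $\phi$ is strictly convex and twice continuously differentiable on $(0,\infty)$, and $|x\phi'(x)|+x^2\phi''(x)\le C(1+x)^C$.
\item[(A2)] $\Theta$ is compact and $\eta$ is an interior point. The $F_\theta$ are mutually absolutely continuous, $F_\theta\ne F_\eta$ for $\theta\neq\eta$, and $\ell_\theta(u)$ is positive and continuous on $\Theta\times(0,1)$.
\item[(A3)] For $\theta$ near $\eta$, the derivatives $\dot\ell_\theta(u)$ and $\ddot\ell_\theta(u)$ are jointly continuous and $|\dot\ell_\theta/\ell_\theta|^2+|\ddot\ell_\theta/\ell_\theta|\le CQ_{2s}$. For each $\delta>0$, $1/Q_\delta\le\ell_\theta\le Q_\delta$ for $\theta$ close enough to $\eta$. The matrix $I=\int_0^1ww^t\,du$ is positive definite.
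\end{itemize}
Condition (A1) allows $-\log x$, $x\log x$ and $x^a/\{a(a-1)\}$ for $a>0$, $a\ne1$. Condition (A3) holds with $s=0$ for the Cauchy and logistic location families, and with every $s>0$ for the normal and exponential distributions.

Regard $U_i=F_\eta(X_i)$ as points of the circle $\mathbb R/\mathbb Z$, with distance $\rho$, uniform law $P$ and dimension $d=1$. Let $\beta(k)$ be the coefficient of absolute regularity, that is, the total variation distance between the joint law of $(U_i)_{i\le0}$ and $(U_i)_{i\ge k}$ and the product of their laws. We measure near ties by
\[
\omega(t)=\inf_{L\ge1}\Big\{\beta(L)+\PP\Big(\min_{0<|k|<L}\rho(U_0,U_k)^d\le t\Big)\Big\}.
\]
The assumptions on the dependence are as follows.
\begin{itemize}
\item[(D1)] $\sum_k\beta(k)^{1-2s}<\infty$.
\item[(D2)] For each $k\ge1$, $(U_0,U_k)$ has a density $p_k$ with respect to $P\otimes P$.
\item[(D3)] $\omega(t)^{1-s}=o(\sqrt t)$ as $t\downarrow0$.
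\item[(D4)] $\sum_{1\le k\le P(J)^{-1/2}}\PP(U_0\in J,\,U_k\in J)\le CP(J)$ for every ball $J$.
\end{itemize}
Condition (D1) is the usual condition for asymptotic normality of $\sum w(U_i)$ (Doukhan et al.\ 1994). Condition (D4) bounds the mean size of a cluster of visits to a small set, in the spirit of Leadbetter (1974). Often only (D1) has to be checked.

\begin{prop}\label{suff}
Condition (D1) implies (D2)--(D4) in each of the following cases:
\begin{itemize}
\item[(a)] the densities $p_k$ exist and are bounded uniformly in $k$;
\item[(b)] $X_i$ is a strictly increasing function of $Y_i$, where $(Y_i)$ is a stationary Gaussian sequence.
\end{itemize}
\end{prop}

Put $\Gamma=\sum_{k\in\mathbb Z}\E\,w(U_0)w(U_k)^t$ and $\Omega=\Gamma+(\sigma^2-1)I$.

\begin{thm}\label{main}
Let $m$ be fixed, and assume (A1)--(A3) and (D1)--(D4). Let $Y\sim N(0,I^{-1}\Omega I^{-1})$. Then, as $n\to\infty$:
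\begin{itemize}
\item[(a)] $\sqrt n(\hat\theta_n-\eta)\dto Y$.
\item[(b)] With $\nu_1,\ldots,\nu_p$ the eigenvalues of $I^{-1}\Gamma$,
\[
\tilde T_n(\eta)\dto\sum_{j=1}^p\Big(1+\frac{\nu_j-1}{\sigma^2}\Big)N_j^2.
\]
This limit is $\chi^2_p$ if and only if $\Gamma=I$.
\item[(c)] If the hypothesised value is $\theta_{0n}=\eta-\Delta n^{-1/2}$, then $\tilde T_n(\theta_{0n})\dto\sigma^{-2}(Y+\Delta)^tI(Y+\Delta)$.
\end{itemize}
\end{thm}

Thus, when $\Omega\neq0$, consistent estimates of $I$ and $\Gamma$ give a test of asymptotic level $\alpha$: reject when $\tilde T_n(\theta_0)$ exceeds the upper $\alpha$ point of the law in (b), computed with estimated weights. No other feature of the dependence has to be estimated. Since $\sigma^2=1$ for $\phi=-\log$, this choice still gives the smallest covariance.

The next result shows that the logarithm is the only function that needs no condition on near ties.

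\begin{thm}\label{sharp}
Let $m$ be fixed, and assume (A1)--(A3).
\begin{itemize}
\item[(a)] Let $\phi=-\log$. Suppose that (D1) holds, ties have probability zero, the variation of $w$ on $[u,1-u]$ is $O(u^{-s})$, and $\hat\theta_n$ is consistent. Then the conclusions of Theorem~\ref{main} hold, without (D2)--(D4).
\item[(b)] Suppose that $\phi$ is not of the form $-a\log x+a'x+a''$. For every $z>0$ and $\varepsilon>0$ there is a stationary $1$-dependent sequence with marginal $F_\eta$ which satisfies (D1), (D2), (D4) and $\omega(t)=O(\sqrt t)$, and for which
\[
\limsup_{n\to\infty}\PP\big(\tilde T_n(\eta)>z\big)\ge1-\varepsilon.
\]
\end{itemize}
\end{thm}
In particular, when $s=0$ the $o$ in (D3) cannot be replaced by $O$.

\subsection{Composite Null Hypothesis}
Consider $H_0:g(\eta)=0$, where $g:\mathbb R^p\to\mathbb R^q$ is continuously differentiable and its $q\times p$ Jacobian $\dot g$ at $\eta$ has rank $q$. Define $\tilde T_n(g)$ by replacing $S_n(\theta_0)$ in \eqref{T} with the infimum of $S_n$ over $\{\theta\in\Theta:g(\theta)=0\}$.

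\begin{thm}\label{comp}
Under $H_0$ and the assumptions of Theorem~\ref{main},
\[
\tilde T_n(g)\dto\sum_{j=1}^q\Big(1+\frac{\nu_j-1}{\sigma^2}\Big)N_j^2,
\]
where the $\nu_j$ are now the eigenvalues of $(\dot gI^{-1}\dot g^t)^{-1}\dot gI^{-1}\Gamma I^{-1}\dot g^t$.
\end{thm}

\section{Tests for Multivariate Distributions}
Now let $X_i$ take values in $[0,1]^d$, with law $P=P_\eta$ and density $f_\eta$. Let $C_i$ be the Euclidean ball centred at $X_i$ that reaches its nearest neighbour in the sample. Following Kuljus and Ranneby (2020), put
\[
\xi_i(\theta)=nP_\theta(C_i),\qquad S_n(\theta)=\sum_{i=1}^n\phi(\xi_i(\theta)).
\]
In this section $U_i=X_i$, $\rho$ is Euclidean distance, $\ell_\theta=f_\theta/f_\eta$, $w=\dot\ell_\eta$, $s=0$ and $m=1$. We assume:
\begin{itemize}
\item[(B1)] $\phi$ is non-negative and satisfies (A1), and $\psi$ has bounded variation on $(0,1]$.
\item[(B2)] $\Theta$ is compact, $\eta$ is an interior point, and $f_\theta\ne f_\eta$ for $\theta\ne\eta$. The function $f_\theta(x)$ is positive and continuous on $\Theta\times[0,1]^d$. For $\theta$ near $\eta$, $\dot f_\theta(x)$ and $\ddot f_\theta(x)$ are jointly continuous. The matrix $I=\int ww^t\,dP$ is positive definite.
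\end{itemize}
For iid data, Kuljus and Ranneby (2020; Proposition 3 of the arXiv version) show, under conditions implied by these, that
\begin{equation}\label{KR}
n^{-1/2}\sum_i\psi(\xi_i(\eta))w(X_i)\dto N(0,\sigma_\psi^2I),
\end{equation}
with an explicit constant $\sigma^2_\psi$ depending only on $\psi$ and $d$. Put $\sigma^2=\sigma_\psi^2/b^2$, and define $\Gamma$, $\Omega$ and the test statistics as before. Even for iid data the estimator is centred at $\eta_n$, the stationary point near $\eta$ of the expectation of $S_n(\theta)$ \emph{under iid sampling}. Dependence does not change this centring.

\begin{thm}\label{multi}
Assume (B1), (B2) and (D1)--(D4) with $s=0$. Then $\eta_n$ exists for large $n$, $\eta_n\to\eta$, and
\[
\sqrt n(\hat\theta_n-\eta_n)\dto N(0,I^{-1}\Omega I^{-1}).
\]
If $\sqrt n(\eta_n-\eta)\to0$, the conclusions of Theorems~\ref{main} and~\ref{comp} hold. This is the case when $d\le3$, $f_\eta$ is Lipschitz and $w$ is twice continuously differentiable on the cube.
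\end{thm}
Proposition~\ref{suff}(a) holds in this setting too.

\section{A Limit Theorem for Local Statistics}
Let $(U_i)$ be a stationary sequence in a compact metric space with distance $\rho$. Suppose that its marginal law satisfies $cr^d\le P(B(u,r))\le Cr^d$ for closed balls of radius up to the diameter. A \emph{configuration} is a finite multiset of points, and $R+u$ is the configuration $R$ with $u$ added. Write $\cU_N=\{U_1,\ldots,U_N\}$, and $\cU_N'=\{U_1',\ldots,U_N'\}$ for an iid sample from $P$. For a function $G$ of configurations let $D_uG(R)=G(R+u)-G(R)$.

Fix $K\ge2$ and a function $Q\ge1$ with $P(Q>x)\le Cx^{-1/s}$; for $s=0$ this means that $Q$ is bounded. Say that $R$ is \emph{dense at $u$ on scale $r$} if every ball of radius $r/K$ with centre in $B(u,r)$ contains more than $K$ points of $R$. Call a sequence of real measurable functions $G_n$ \emph{local} if, whenever $R$ is dense at $u$ on scale $r$,
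\begin{equation}\label{local}
D_uG_n(R)=D_uG_n(R\cap B(u,Kr))\quad\text{and}\quad|D_uG_n(R)|\le CQ(u)(1+nr^d)^C.
\end{equation}
Put $\tau_n^2=n^{-1}\Var G_n(\cU_n')$ and $h_n(u)=\E D_uG_n(\cU_{n-1}')$. Both refer only to iid sampling.

\begin{thm}\label{clt}
Let $G_n$ be local and assume (D1)--(D4). Then $\tau_n^2\le C$ and $|h_n|\le CQ$ for large $n$. If $\tau_n^2\to\tau^2$ and $h_n\to h$ weakly in $L^2(P)$, then
\[
\frac{G_n(\cU_n)-\E G_n(\cU_n')}{\sqrt n}\dto N\Big(0,\ \tau^2+2\sum_{k\ge1}\Cov(h(U_0),h(U_k))\Big),
\]
and $\tau^2\ge\Var h(U_0)$. The same holds along subsequences. Hence $G_n(\cU_n)=\E G_n(\cU_n')+O_p(\sqrt n)$ for every local $G_n$.
\end{thm}
The centring is the iid mean, and dependence acts only through the linear part $\sum h(U_i)$.

\section{Examples}
\textit{Example 1.} Let $X_i$ be a Gaussian first order autoregression with unknown mean $\eta$, unit variance and lag one correlation $a$. Its mixing coefficients decay geometrically, so Theorem~\ref{main} applies, with $I=1$ and $\Gamma=(1+a)/(1-a)$. Take $m=1$. For $\phi=-\log$ the null limit is $\{(1+a)/(1-a)\}\chi^2_1$. For $\phi(x)=x^2$ we have $\sigma^2=2$, and the limit is $(1-a)^{-1}\chi^2_1$. When $a=1/2$, the uncorrected $5\%$ tests therefore have limiting sizes of about $0.26$ and $0.17$.

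\medskip\noindent
\textit{Example 2.} Let $X_i$ be a stationary Markov chain on $[0,1]^d$ whose transition density with respect to $P$ is bounded and bounded away from zero. Doeblin's condition gives geometric decay of $\beta(k)$, and the $p_k$ share the upper bound of the transition density. So Theorem~\ref{multi} applies whenever (B1) and (B2) hold.

\section{Discussion}
Under (D1)--(D4), the cost of dependence and the cost of a non-logarithmic $\phi$ enter the covariance additively, as $\Gamma-I$ and $(\sigma^2-1)I$. Spacings tests can then be calibrated from the long-run covariance of the score alone. When near ties are more frequent, Theorem~\ref{sharp} gives a reason beyond efficiency for preferring the logarithm.

We have not treated orders $m$ that grow with $n$, sequences that are only strongly mixing, or multivariate laws with unbounded support. Our results also do not cover the disjoint spacings of Singh and Misra (2021) when $m\ge2$. One additional point regroups all the disjoint spacings to its right, so that statistic is not local.

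\section*{Appendix}
We use two standard tools. By the lemma of Berbee (1979), a function of $(U_i)_{i\ge j+k}$ can be coupled with a copy that is independent of $(U_i)_{i\le j}$ and differs from it with probability at most $\beta(k)$. By the Efron--Stein inequality, a function $G$ of independent inputs satisfies $\Var G\le\sum_i\E(G-G^{(i)})^2$ for any $G^{(i)}$ not involving the $i$th input.

Since $\beta$ is monotone, (D1) gives $\beta(k)=o(k^{-1/(1-2s)})$. Taking $L=\lceil\varepsilon_nn^{(1-2s)/(2-2s)}\rceil$ with $\varepsilon_n\to0$ slowly, we obtain
\begin{equation}\label{L}
L\to\infty,\qquad L=o(\sqrt n),\qquad\{\beta(L)+L/n\}^{1-s}=o(n^{-1/2}).
\end{equation}
From now on $L$ denotes this sequence. For all $N$ and $t$,
\begin{equation}\label{coll}
\PP\Big(\min_{0<|k|<N}\rho(U_0,U_k)^d\le t\Big)\le2\omega(t)+CNt.
\end{equation}
Indeed, for any $L'$, the lags $L'\le k<N$ contribute at most $\beta(L')+CNt$, and so do their negatives. Also $Q\in L^{2+\varepsilon}(P)$ for some $\varepsilon>0$, and for $U\sim P$ and any event $E$,
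\begin{equation}\label{Q}
\E\,Q(U)^j1_E\le C\,\PP(E)^{1-js},\qquad j=1,2.
\end{equation}

Call a random configuration $\cB$ with at least $n/3$ points a \emph{background} if, for every ball $J$,
\[
\PP\big(\#(\cB\cap J)\le K\big)\le Ce^{-c\sqrt{nP(J)}}.
\]
An iid sample of this size is a background.

\begin{lemma}\label{bg}
Assume (D1) and (D4), and let $n/3\le N\le n$. Then $\cU_N$ coincides with a background with probability tending to one.
\end{lemma}
\begin{proof}
Cut the sample into blocks of length $\lfloor\sqrt n\rfloor$. By Berbee's lemma, replace every second block by a copy so that these copies are independent. The probability of any change is at most $C\sqrt n\,\beta(\lfloor\sqrt n\rfloor)\to0$. We may assume that $\pi=P(J)\ge1/n$. The number of points in $J$ among the first $l=\lfloor\pi^{-1/2}\rfloor$ points of a block has mean $l\pi$ and, by (D4), second moment at most $Cl\pi$. So each block meets $J$ with probability at least $c\sqrt\pi$. Apply the binomial lower tail bound to the $c\sqrt n$ independent blocks.
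\end{proof}

Let $\cB$ be a background. A maximal $r/(2K)$-separated subset of $B(u,r)$ has bounded size, so a union bound gives
\begin{equation}\label{dense}
\PP(\cB\text{ is not dense at $u$ on scale }r)\le Ce^{-c\sqrt{nr^d}}.
\end{equation}
Using a net of the whole space, we find in the same way that
\begin{equation}\label{all}
\PP\big(\cB\text{ is dense at every $u$ on scale }(n^{-1}\log^3n)^{1/d}\big)\to1.
\end{equation}
Let $\Lambda(u)$ be the least positive integer such that $\cB$ is dense at $u$ on scale $(\Lambda(u)/n)^{1/d}$. By \eqref{local} and \eqref{dense}, for every $R\supset\cB$,
\begin{equation}\label{H}
|D_uG_n(R)|\le H(u):=CQ(u)\Lambda(u)^C,\qquad\|H(u)\|_k\le C_kQ(u)\quad(k\ge1).
\end{equation}
If $U\sim P$ is independent of $\cB$, then $H(U)$ is bounded in $L^{2+\varepsilon}$. This supplies all the uniform integrability needed below.

\begin{lemma}\label{weak}
Let $G_n$ be local and assume (D1) and (D3). Let $R$ have $n+o(n)$ points and be the union of at most three independent configurations, one of which is a background. Suppose that each is an iid sample or agrees, with probability tending to one, with a copy of some $\cU_N$. Then, for any fixed $a$ with $|a|\le CQ$,
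\[
\int a(u)\{D_uG_n(R)-h_n(u)\}P(du)\to0\quad\text{in }L^2.
\]
\end{lemma}
\begin{proof}
Fix $x>0$, let $nr^d=x$, and put $A=B(u,Kr)\cup B(v,Kr)$. Let $e_n(u,v)$ be the total variation distance between the law of $R\cap A$ and that of a Poisson process on $A$ with intensity $nP$. We first show that $\iint e_n\,dP\,dP\to0$.

For an iid sample of size $N=n+o(n)$ the distance is at most $NP(A)^2+|N-n|P(A)\to0$. It remains to compare $\cU_N\cap A$ with $\cU_N'\cap A$ for $N=O(n)$. Let $\Psi\in[0,1]$ be a function of the points in $A$, so that $D_y\Psi=0$ for $y\notin A$. Put $R_k=\cU_{j-k}+\{U'_{j+1},\ldots,U_N'\}$, where $\cU_l$ is empty for $l\le0$. Then $\E\Psi(\cU_N)-\E\Psi(\cU_N')$ is the sum over $j\le N$ of
\[
\E\{D_{U_j}\Psi(R_1)-D_{U_j'}\Psi(R_1)\}.
\]
Replacing $R_1$ by $R_L$ matters only if $A$ contains one of $U_j,U_j'$ and one of $U_{j-1},\ldots,U_{j-L+1}$. After this replacement we may substitute for $U_j'$ a Berbee copy $U^*$ of $U_j$ at lag $L$. The difference then vanishes unless $U^*\ne U_j$ and one of these two points is in $A$.

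None of these events depends on $\Psi$. Now let $(u,v)\sim P\otimes P$. A given point lies in $A$ with probability at most $Cr^d$. Two given points more than $2Kr$ apart both do so with probability at most $Cr^{2d}$. By \eqref{coll}, the averaged error for each $j$ is at most
\[
Cr^d\{\omega(Cr^d)+Lr^d+\beta(L)\}=o(1/n).
\]
This proves the claim about $e_n$.

Let $Z(u)$ equal $D_uG_n(R)$ if $R$ is dense at $u$ on scale $r$, and zero otherwise. It is a function of $R\cap B(u,Kr)$ and is bounded by $C_xQ(u)$. By \eqref{dense} and \eqref{H}, $\|D_uG_n(R)-Z(u)\|_2\le\delta_xQ(u)$, where $\delta_x\to0$ as $x\to\infty$. Let $z_n(u)$ be the mean of the same function under the Poisson process. Applying these remarks to an iid sample gives $|z_n-h_n|\le(\delta_x+o(1))Q$. A Poisson process is independent on disjoint sets, so
\[
|\E\{Z(u)-z_n(u)\}\{Z(v)-z_n(v)\}|\le C_xQ(u)Q(v)\big[e_n(u,v)+1\{\rho(u,v)\le2Kr\}\big].
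\]
By dominated convergence, $\int a(Z-z_n)\,dP\to0$ in $L^2$. Now let $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
The bounds on $h_n$ and $\tau_n^2$ follow from \eqref{H} and the Efron--Stein inequality. Hence $|h|\le CQ$, and
\[
G(R)=G_n(R)-\sum_{u\in R}h(u)
\]
is local. Its mean increment $h_n-h$ tends weakly to zero. Put $\bar h=h-\int h\,dP$, $\gamma_k=\E\bar h(U_0)\bar h(U_k)$ and $\gamma=\gamma_0+2\sum_{k\ge1}\gamma_k$. Berbee's lemma and \eqref{Q} give $|\gamma_k|\le C\beta(k)^{1-2s}$.

\smallskip\noindent\emph{Step 1: independent data.}
Since $\E[G_n(\cU_n')\mid U_1']$ equals $h_n(U_1')$ up to a constant, $n^{-1}\Var G(\cU_n')\to\tau^2-\gamma_0$. In particular $\tau^2\ge\gamma_0$. The martingale differences of $G(\cU_n')$ are $\bar D_j(U_j')-\int\bar D_j\,dP$, where
\[
\bar D_j(u)=\E[D_uG(\cU_n'\setminus\{U_j'\})\mid U_1',\ldots,U_{j-1}'].
\]
They are bounded in $L^{2+\varepsilon}$, and their conditional variances are $\int\bar D_j^2\,dP-(\int\bar D_j\,dP)^2$.

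Truncate as in Lemma~\ref{weak}. This approximates $\bar D_j(u)$, within $\delta_xQ(u)$ in $L^2$, by a function of $\cU_{j-1}'\cap B(u,Kr)$ bounded by $C_xQ(u)$. The restrictions of an iid sample to two disjoint balls of this size are within $O(1/n)$ of being independent. So the integrals of the approximation and of its square have variances tending to zero, uniformly in $j$. Letting $x\to\infty$, the conditional variances differ from their means by $o(1)$ in $L^1$. The martingale central limit theorem gives
\begin{equation}\label{iid}
n^{-1/2}\{G(\cU_n')-\E G(\cU_n')\}\dto N(0,\tau^2-\gamma_0).
\end{equation}

\noindent\emph{Step 2: replacement in front of a background.}
Let $\cB$ be a background of one of the kinds in Lemma~\ref{weak}, with $\#\cB+N=n+o(n)$. Let $W$ be a real random variable. Suppose that $(\cB,W)$, $(U_i)$ and $(U_i')$ are independent. Define
\[
c_j=\E\exp\Big(\ii W+\frac{\ii}{\sqrt n}\Big[G(\cB+\cU_j+\{U_{j+1}',\ldots,U_N'\})+\sum_{l=1}^j\bar h(U_l)\Big]\Big).
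\]
We claim that
\begin{equation}\label{claim}
c_N=e^{-N\gamma/(2n)}c_0+o(1).
\end{equation}
By \eqref{H}, $|c_j-c_{j-1}|\le C/\sqrt n$, so the first $L$ steps are negligible. It suffices to prove that $c_j=\{1-\gamma/(2n)\}c_{j-1}+o(1/n)$ along any sequence $j=j_n\in[L,N]$.

For $1\le k\le L$ put $R_k=\cB+\cU_{j-k}+\{U_{j+1}',\ldots,U_N'\}$ and
\[
\Phi_k=\exp\Big(\ii W+\frac{\ii}{\sqrt n}\Big[G(R_k)+\sum_{l=1}^{j-k}\bar h(U_l)\Big]\Big),\quad\Delta_k(u)=D_uG(R_k),\quad Y_k=\Delta_k+\bar h.
\]
Both $|\Delta_k|$ and $|Y_k|$ are at most $H$, and $\Phi_k=\Phi_{k+1}\exp\{\ii Y_{k+1}(U_{j-k})/\sqrt n\}$. Write $U'=U_j'$. Taylor's formula and $\E\Phi_1\bar h(U')=0$ give
\begin{equation}\label{taylor}
c_j-c_{j-1}=\frac{\ii}{\sqrt n}\E\Phi_1\{Y_1(U_j)-Y_1(U')\}-\frac1{2n}\E\Phi_1\{Y_1(U_j)^2-\Delta_1(U')^2\}+o(1/n).
\end{equation}

We first remove the recent past from $Y_1$. By locality, $Y_1(u)=Y_L(u)$ unless
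\[
\min_{1\le k<L}\rho(u,U_{j-k})^d\le K^d\Lambda(u)/n.
\]
Condition on $(U_i)$ and sum over the values of $\Lambda(U_j)$. By \eqref{coll}, \eqref{Q} and \eqref{dense},
\begin{equation}\label{ties}
\E|Y_1(U_j)-Y_L(U_j)|\le C\sum_{l\ge1}l^Ce^{-c\sqrt l}\{\omega(K^dl/n)+Ll/n\}^{1-s}=o(n^{-1/2}).
\end{equation}
The last step uses (D3), \eqref{L} and dominated convergence. The same bound holds at $U'$.

Put $\Upsilon=Y_L(U_j)-Y_L(U')$ and write
\begin{equation}\label{tele}
\E\Phi_1\Upsilon=\E\Phi_L\Upsilon+\sum_{k=1}^{L-1}\E(\Phi_k-\Phi_{k+1})\Upsilon.
\end{equation}
The variables $\Phi_k$, $\Phi_{k+1}$ and the function $Y_L$ involve $(U_i)$ only up to time $j-k$. In the $k$th term we may therefore replace $U'$ by a Berbee copy $U^*$ of $U_j$ at lag $k$, constructed independently of $\cB$, $W$ and $(U_i')$. Integrating first over $\cB$ and then using \eqref{Q}, we get
\begin{equation}\label{dom}
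\sqrt n\,|\E(\Phi_k-\Phi_{k+1})\Upsilon|\le\E\big[H(U_{j-k})\{H(U_j)+H(U^*)\}1\{U^*\ne U_j\}\big]\le C\beta(k)^{1-2s}.
\end{equation}
Likewise $|\E\Phi_L\Upsilon|\le C\beta(L)^{1-s}=o(n^{-1/2})$.

Now fix $k$. We have $\E|\Phi_{k+1}-\Phi_L|\le CL/\sqrt n\to0$. As in \eqref{ties}, $Y_{k+1}(U_{j-k})=Y_L(U_{j-k})$ with probability tending to one. Outside an event of probability $\beta(L-k)$, the pair $(U_{j-k},U_j)$ equals a copy independent of $(\Phi_L,Y_L)$. By uniform integrability,
\[
\sqrt n\,\E(\Phi_k-\Phi_{k+1})\Upsilon=\ii\,\E\Big[\Phi_L\iint Y_L(u)Y_L(v)\{p_k(u,v)-1\}P(du)P(dv)\Big]+o(1).
\]
Here $\E|Y_L(u)Y_L(v)|\le CQ(u)Q(v)$. The function $p_k-1$ can be approximated in $L^1(Q(u)Q(v)\,dP\,dP)$ by finite sums of products $a(u)a'(v)$ of bounded functions. By Lemma~\ref{weak}, $\int aY_L\,dP\to\int a\bar h\,dP$ in $L^2$. Hence the double integral tends to $\gamma_k$ in $L^1$. In view of \eqref{ties}--\eqref{dom} and (D1), the first term of \eqref{taylor} is
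\[
-n^{-1}\E\Phi_L\sum_{k\ge1}\gamma_k+o(1/n).
\]
The same replacements turn the expectation in the second term of \eqref{taylor} into
\[
\E\Big[\Phi_L\int(\bar h^2+2\bar h\Delta_L)\,dP\Big]+o(1)=\gamma_0\E\Phi_L+o(1),
\]
again by Lemma~\ref{weak}. Since $\E\Phi_L=c_{j-1}+o(1)$, this proves \eqref{claim}.

\smallskip\noindent\emph{Step 3: each half serves as background for the other.}
Delete $\lfloor n^{1/4}\rfloor$ consecutive observations from the middle of the sample. By Lemma~\ref{bg} and \eqref{all}, this changes $G(\cU_n)+\sum\bar h(U_l)$ by $O_p(n^{1/4}\log^Cn)$. By Berbee's lemma and Lemma~\ref{bg}, we may assume that the two remaining halves are independent and that the second is a background.

Apply \eqref{claim} to the first half, with $W$ equal to the sum of $\bar h/\sqrt n$ over the second. Then apply it to the second half, with the new iid first half as background and $W=0$. Finally, restore the missing points as iid points, at negligible cost. We obtain
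\[
\E\exp\Big(\frac{\ii}{\sqrt n}\Big[G(\cU_n)+\sum_{l=1}^n\bar h(U_l)\Big]\Big)=e^{-\gamma/2}\,\E\exp\big(\ii G(\cU_n')/\sqrt n\big)+o(1).
\]
The bracket, less $\E G(\cU_n')$, equals $G_n(\cU_n)-\E G_n(\cU_n')$. The argument applies to every real multiple of $G_n$, so \eqref{iid} gives the limit $N(0,\tau^2-\gamma_0+\gamma)$. The last assertion of the theorem follows from weak compactness of $(h_n)$.
\end{proof}

We turn to spacings. A \emph{cell} $C_j$ is a nearest neighbour ball in the setting of Section 3. In the setting of Section 2 it is a closed arc from a point of the configuration to its $m$th successor. Write $[a]_j$ for the $P$-average of a function $a$ over $C_j$, and $\xi_j=\xi_j(\eta)$, so that $\xi_j(\theta)=\xi_j[\ell_\theta]_j$. In sums over the cells of an arbitrary configuration, the factor $(n+1)/m$ or $n$ in $\xi_j$ is held fixed, and degenerate cells contribute zero.

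Take $K\ge m+4$, and let $R$ be dense at $u$ on scale $r$. Then adding $u$ creates or destroys a bounded number of cells, all inside $B(u,2r)$. On the circle this is trivial if $r>1/2$, and otherwise there are $m$ points within distance $r$ on each side of $u$. On the cube, two points whose nearest neighbour distances are reduced by $u$ subtend an angle of more than $60^\circ$ at $u$, which bounds their number. If $|x-u|>r$, the open ball with centre $x$ and radius $|x-u|$ contains a ball of radius $r/K$ centred on the segment $[u,x]$ at distance $r$ from $u$, so $x$ is unaffected. Points of $B(u,r)$ have a neighbour within $r/K$.

On the circle we also have, for $0\le\alpha<1$,
\begin{equation}\label{arc}
[Q_\alpha]_j\le CQ_\alpha(u)\quad\text{for all }u\in C_j,
\end{equation}
and every altered arc contains $u$. It follows that the coordinates of
\[
V_n(R)=\sum_j\psi(\xi_j)[w]_j
\]
are local, with $Q=Q_s$ on the circle and $Q=1$ on the cube. Differentiation under the integral sign gives $\int w\,dP=0$ and $\int\ddot\ell_\eta\,dP=0$.

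\begin{lemma}\label{score}
Under the assumptions of Theorem~\ref{main}, $n^{-1/2}\dot S_n(\eta)\dto N(0,b^2\Omega)$, and $\sigma^2\ge1$.
\end{lemma}
\begin{proof}
We have $\dot S_n(\eta)=V_n(\cU_n+0)$. Removing the point $0$ alters boundedly many arcs, each containing a sample point. By \eqref{all} and \eqref{arc}, the change is
\begin{equation}\label{pin}
O_p\big(\log^Cn\cdot\max_{i\le n}Q_s(U_i)\big)=O_p(n^s\log^Cn)=o_p(\sqrt n).
\end{equation}
Rotation invariance gives $\E V_n(\cU_n')=0$. By the Cram\'er--Wold device we may take $w$ real. In view of Theorem~\ref{clt}, it suffices to show that $h=-bw$ and $\tau^2=b^2\sigma^2\int w^2$.

Put $\tilde\psi(t)=\psi(t/m)$ and $\kappa(t)=t^{m-1}e^{-t}/(m-1)!$. For a unit Poisson process, $\kappa(t)$ is the probability of $m-1$ points in an interval of length $t$. Adding one fixed point to the interval changes this probability by $\kappa'(t)$. Approximate the iid sample near $u\in(0,1)$ by a Poisson process, and count the arcs that end at $u$ and those that cross it. This gives
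\[
h_n(u)\to w(u)\Big\{2\int_0^\infty\tilde\psi\kappa\,dt+\int_0^\infty t\tilde\psi\kappa'\,dt\Big\}=w(u)\{\mu-\E\zeta\psi'(\zeta)\}=-bw(u).
\]

By Theorem~\ref{clt} for iid data, $\tau^2$ can be read off from the limit law of $V_n(\cU_n')/\sqrt n$. Suppose first that $w$ is a trigonometric polynomial with mean zero. Restore the point $0$, put $N=n+1$, and represent the order statistics as $U_{j:n}=(Z_1+\cdots+Z_j)/(N\bar Z)$. Then $\xi_j=\zeta_j/\bar Z$, with indices modulo $N$. Uniformly in $j$,
\[
[w]_j=w_j+e_j+O_p(n^{-1}\log n),\qquad w_j=w(j/N),\quad e_j=w'(j/N)(U_{j:n}-j/N).
\]
Replacing $\xi_j$ by $\zeta_j$ changes $V_n$ by $(\log\bar Z)\{\sum w_j\zeta_j\psi'(\zeta_j)+o_p(n)\}$. This is $o_p(\sqrt n)$, because $\sum w_j=0$ for large $n$. The process $\sqrt n\,e_{\lfloor Nt\rfloor}$ has a continuous weak limit, so the law of large numbers gives $\sum\{\psi(\zeta_j)-\mu\}e_j=o_p(\sqrt n)$. Summation by parts gives $\sum e_j=-\sum w_jZ_j+o_p(\sqrt n)$. Thus
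\[
V_n=\sum_jw_j\{\psi(\zeta_j)-\mu Z_j\}+o_p(\sqrt n).
\]
Since $\sum_l\Cov(\psi(\zeta_0),Z_l)=\E\zeta\psi'(\zeta)=\mu+b$, the central limit theorem for $m$-dependent variables gives the variance $b^2\sigma^2\int w^2$.

For general $w$, let $e$ be its difference from such a polynomial. The statistic formed with $e$ has mean zero. By the Efron--Stein inequality, continuity of $e$ on $(0,1)$ and dominated convergence, its variance is at most $n\{C\int e^2+o(1)\}$, with $C$ not depending on $e$. As $\int e^2$ can be made arbitrarily small, the formula for $\tau^2$ follows. Finally, $\tau^2\ge\Var h(U_0)$ gives $\sigma^2\ge1$.
\end{proof}

\begin{lemma}\label{hess}
Under the assumptions of Theorem~\ref{main} or of Theorem~\ref{multi}:
\begin{itemize}
\item[(a)] $n^{-1}\ddot S_n(\theta)\to bI$ in probability, uniformly on any shrinking neighbourhoods of $\eta$;
\item[(b)] $\PP\{\inf_{|\theta-\eta|\ge\varepsilon}S_n(\theta)>S_n(\eta)\}\to1$ for each $\varepsilon>0$.
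\end{itemize}
\end{lemma}
\begin{proof}
Let $u_j$ be the centre or initial point of $C_j$; for the arc starting at $0$ take its other end. For bounded continuous $\chi$, the statistic $\sum\chi(\xi_j,u_j)$ is local, apart from the bounded effect of the point $0$. For iid data, the probability of the cell of a sample point has a beta law and is independent of that point. By Theorem~\ref{clt}, the empirical law of $(\xi_j,u_j)$ therefore converges weakly, in probability, to the law of an independent pair $(\zeta,U)$ with $U\sim P$.

By \eqref{all}, the largest cell diameter tends to zero. Almost every $u$ lies in boundedly many cells, and these are cells that adding $u$ would alter. So, on the event of Lemma~\ref{bg}, for each $k\ge1$,
\begin{equation}\label{mom}
\frac1n\sum_j\xi_j^k\le C\int\sum_j\xi_j^{k-1}1\{u\in C_j\}P(du)\le C\int\Lambda^{k-1}dP=O_p(1).
\end{equation}

(a) The $j$th term of $\ddot S_n(\theta)$ is
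\[
\xi_j(\theta)^2\phi''(\xi_j(\theta))\frac{[\dot\ell_\theta]_j[\dot\ell_\theta]_j^t}{[\ell_\theta]_j^2}+\psi(\xi_j(\theta))\frac{[\ddot\ell_\theta]_j}{[\ell_\theta]_j}.
\]
On the circle, (A3), \eqref{arc} and Jensen's inequality give $[\ell_\theta]_j^{\pm1}\le CQ_\delta(u_j)$ near $\eta$. For small $\delta$, the term is thus bounded by $M_j=C(1+\xi_j)^CQ_\alpha(u_j)$ with $\alpha=2s+C\delta<1$. On the cube the factor $Q_\alpha$ is not needed. H\"older's inequality and \eqref{mom} give, for some $\varepsilon>0$,
\begin{equation}\label{env}
n^{-1}\sum_jM_j^{1+\varepsilon}=O_p(1).
\end{equation}
We may therefore restrict $(\xi_j,u_j)$ to a compact set on which all the functions involved are uniformly continuous. The limit is $b\int ww^t\,dP+\mu\int\ddot\ell_\eta\,dP=bI$.

(b) In the univariate case $\sum\xi_j(\theta)=n+1$, so we may subtract a tangent line from $\phi$. Thus $\phi\ge0$ in both cases. By \eqref{coll} with $N=n$ and (D3), $\E\#\{j:\xi_j\le x\}\le Cn\sqrt x$ for $x\le1$. Since $\phi(x)\le C(1+|\log x|+x^C)$, this bound and \eqref{mom} show that $n^{-1}S_n(\eta)\to\E\phi(\zeta)$ in probability.

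Let $0\le\chi\le1$ be continuous, with compact support in $(0,\infty)\times(0,1)$ or in $(0,\infty)\times[0,1]^d$. Uniformly on $\Theta$,
\[
n^{-1}S_n(\theta)\ge\E\,\chi(\zeta,U)\phi(\zeta\ell_\theta(U))+o_p(1).
\]
The expectation is continuous in $\theta$. As $\chi\uparrow1$ it increases to $\E\phi(\zeta\ell_\theta(U))$, which exceeds $\E\phi(\zeta)$ for $\theta\ne\eta$, by strict convexity. By compactness, a single $\chi$ gives strict inequality on the whole of $\{|\theta-\eta|\ge\varepsilon\}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{comp}]
By Lemma~\ref{hess}(b), $\hat\theta_n$ is consistent, so $\dot S_n(\hat\theta_n)=0$ with probability tending to one. Lemmas~\ref{score} and~\ref{hess}(a) then give Theorem~\ref{main}(a). Moreover, uniformly on shrinking neighbourhoods of $\eta$,
\begin{equation}\label{quad}
S_n(\theta)-S_n(\hat\theta_n)=\tfrac12nb\,(\theta-\hat\theta_n)^t\{I+o_p(1)\}(\theta-\hat\theta_n).
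\end{equation}
This gives (c), and (b) follows by diagonalisation. A weighted sum of $N_1^2,\ldots,N_p^2$ has the mean and variance of $\chi^2_p$ only if all the weights equal one, that is, only if $\Gamma=I$.

Under $g(\eta)=0$, the restricted minimiser is also consistent, by Lemma~\ref{hess}(b). By \eqref{quad} it is within $O_p(n^{-1/2})$ of $\eta$. On this scale the constraint set converges to $\{t:\dot gt=0\}$. Hence
\[
\tilde T_n(g)\dto\sigma^{-2}\min_{\dot gt=0}(Y-t)^tI(Y-t)=\sigma^{-2}(\dot gY)^t(\dot gI^{-1}\dot g^t)^{-1}\dot gY,
\]
which has the stated law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Here $\psi=-1$ and $b=\sigma^2=1$, so $\dot S_n(\eta)=-\sum[w]_j$. For an arc not containing $0$, $|[w]_j-w(u_j)|$ is at most the variation of $w$ on the arc. The arcs cover the circle $m$ times, and those containing $0$ are handled by \eqref{arc}. Thus
\[
\Big|\dot S_n(\eta)+\sum_iw(U_i)\Big|\le C\max_{i\le n}Q_s(U_i)=o_p(\sqrt n).
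\]
Under (D1) and $|w|\le CQ_s$, we have $n^{-1/2}\sum w(U_i)\dto N(0,\Gamma)$ (Doukhan et al.\ 1994). The terms of $\ddot S_n$ now involve only averages over the arcs. So the proof of Lemma~\ref{hess}(a) needs only that the empirical law of the $U_i$ tends to $P$, which also makes the longest arc shrink. This holds by the ergodic theorem. Conclude as for Theorem~\ref{main}.

\smallskip
(b) \emph{The effect of a close pair.} Consider the sum of $\tilde\psi$ over the $m$-spacings of a unit Poisson process on the line. Let $\Xi(x)$ be the mean of its second difference $D_0D_x$, for $x>0$. Only intervals containing $[0,x]$ contribute. Separate them according to whether both, one or neither of the added points is an endpoint. This gives
\[
\Xi(x)=\tilde\psi(x)\kappa(x)+2\int_x^\infty\tilde\psi\kappa'\,dt+\int_x^\infty(t-x)\tilde\psi\kappa''\,dt.
\]
If $\Xi$ vanished identically, $\tilde\psi$ would be twice differentiable, with $0=\Xi''=\tilde\psi''\kappa$. Then $\psi$ would be affine, which is the excluded case. So $\Xi$ has a nonzero average $\bar\Xi$ over some interval $[x_1,x_2]\subset(0,\infty)$. Choose also a closed interval $J\subset(0,1)$ of length $|J|<1/2$ with $\int_Jw\ne0$.

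\emph{The sequence.} Fix $M>0$ and integers $n_l$ with $n_{l+1}\ge4n_l$, $n_{l+1}/n_l\to\infty$ and $n_1$ large. Let $\lambda$ be the law on $(0,|J|)$ that spreads mass $M/\sqrt{n_l}$ uniformly on $[x_1/n_l,x_2/n_l]$ for each $l$, and the remaining mass uniformly on $(0,|J|)$. Define a \emph{partner} $\tilde U$ of a uniform variable $U$ as follows. If $U\in J$, shift $U$ cyclically within $J$ by an independent amount with law $\lambda$. Otherwise draw $\tilde U$ uniformly from the complement of $J$. Then $\tilde U$ is uniform, $(U,\tilde U)$ has a density, and
\begin{equation}\label{pair}
\PP(\rho(U,\tilde U)\le t\mid U)\le C_M\sqrt t.
\end{equation}

Take iid uniform variables $W_i$ and independent fair bits $\epsilon_i$. Let $U_i$ be a partner of $W_{i-1}$ if $(\epsilon_{i-1},\epsilon_i)=(0,1)$, and let $U_i=W_i$ otherwise. Put $X_i=F_\eta^{-1}(U_i)$. This sequence is stationary and $1$-dependent, so (D1) and (D4) hold. It satisfies (D2), and $\omega(t)=O(\sqrt t)$ by \eqref{pair}.

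Condition on the bits. The sample then consists of independent singletons and pairs, with $n/4+o(n)$ pairs almost surely. Taking one point from each gives an iid background, whose constants do not depend on $M$. Hence \eqref{pin} and \eqref{env} hold, the latter uniformly in $M$. By the Efron--Stein inequality, each coordinate of $V_n(\cU_n)$ has variance at most $Cn$, with $C$ not depending on $M$.

\emph{The mean.} Let $n=n_l$. Replace the pairs, one at a time, by two independent uniform points. At the end $V_n$ has mean zero. If $R$ denotes the other $n-2$ points, one replacement lowers the mean by
\[
\E D_UD_{\tilde U}V_n(R)-\E D_UD_{U'}V_n(R),
\]
where $U'$ is uniform and independent of $(U,R)$. By locality and \eqref{dense},
\[
\E|D_uD_vV_n(R)|\le CQ_s(u),\qquad\int\E|D_uD_vV_n(R)|\,dv\le CQ_s(u)/n.
\]
So the second expectation is $O(1/n)$. In the first, the uniform components and the levels below $l$ have conditional density $O(\sqrt{n_{l-1}})$, and contribute $o(n^{-1/2})$. The levels above $l$ have total mass $o(n^{-1/2})$.

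It remains to treat level $l$. By \eqref{pair}, a pair puts both its points in a given arc of length $O(1/n)$ with probability $o(1/n)$. On such an arc, $R$ is therefore within $o(1)$ in total variation of a Poisson process of intensity $n$, uniformly over the replacement steps. Hence $\E D_uD_{u+x/n}V_n(R)\to w(u)\Xi(x)$ boundedly, for $u\in J$ and $x\in[x_1,x_2]$. Summing over the pairs,
\[
n^{-1/2}\,\E V_n(\cU_n)\to\tfrac14M\,\bar\Xi\int_Jw\qquad\text{along }n=n_l.
\]
Moving from $\eta$ by $n^{-1/2}$ against the gradient gives
\[
S_n(\eta)-\inf_\theta S_n(\theta)\ge n^{-1/2}|\dot S_n(\eta)|-n^{-1}\sum_jM_j.
\]
Along $n_l$ the right side is at least $cM-O_p(1)$, uniformly in $M$. Take $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
All expectations in this proof refer to iid sampling, under which $\xi_1$ is independent of $X_1$. Thus
\[
n^{-1}\E\dot S_n(\eta)=\E\,\psi(\xi_1)\{[w]_1-w(X_1)\}\to0.
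\]
Also $n^{-1}\E\ddot S_n(\theta)\to bI$ as $n\to\infty$ and $\theta\to\eta$. So $n^{-1}\E S_n$ is eventually strongly convex on a fixed ball about $\eta$. It has a unique stationary point $\eta_n$ there, and $|\eta_n-\eta|\le Cn^{-1}|\E\dot S_n(\eta)|$.

Under the additional smoothness, $[w]_1-w(X_1)$ is $O(r^2)$ if the ball $C_1$, of radius $r$, lies in the cube, and $O(r)$ otherwise. Since $r^d\le C\xi_1/n$, we get $\eta_n-\eta=O(n^{-2/d})$. This is $o(n^{-1/2})$ for $d\le3$.

The statistics $\dot S_n(\eta_n)$ and $V_n^0=\sum\psi(\xi_i)w(X_i)$ are local and have mean zero. The increment $D_u$ of their difference tends to zero in $L^2$, by (B2) and the polynomial bound on $x\psi'(x)$. So they have the same $h$ and, by the Efron--Stein inequality, the same iid limit \eqref{KR}.

To find $h$, let $u$ be an interior point and put $y(x)=nP(B(x,|x-u|))\ge cn|x-u|^d$. Adding $u$ changes the value $\xi$ at a sample point $x$ to $\min\{\xi,y(x)\}$. The image of $nP$ under $y$ tends to Lebesgue measure on $(0,\infty)$. With $\zeta$ standard exponential, it follows that
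\[
\E D_uV_n^0\to w(u)\Big[\mu+\int_0^\infty\E\{\psi(y)-\psi(\zeta)\}1\{\zeta>y\}\,dy\Big]=w(u)\{2\mu-\E\zeta\psi(\zeta)\}=-bw(u).
\]
Theorem~\ref{clt} now gives $\sigma^2\ge1$ and, for the dependent sample, $n^{-1/2}\dot S_n(\eta_n)\dto N(0,b^2\Omega)$. Lemma~\ref{hess} and \eqref{quad} complete the proof as before.
\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
By \eqref{L} and monotonicity of $\omega$, condition (D3) follows from (D1) and the bound $\sup_k\PP(\rho(U_0,U_k)^d\le t)\le Ct$. In case (a) this bound, (D2) and (D4) are immediate.

In case (b), standardise the $Y_i$ and let $a_k$ be their correlations. We have
\[
|\arcsin a_k|/(2\pi)=|\PP(Y_0>0,Y_k>0)-1/4|\le\beta(k),
\]
so $\sum|a_k|<\infty$. Also $\sup_{k\ge1}|a_k|<1$, since $|a_k|=1$ would force $|a_{jk}|=1$ for all $j$. Mehler's formula gives $p_k(u,v)=\sum_{j\ge0}a_k^j\varphi_j(u)\varphi_j(v)$, with $\varphi_j$ orthonormal and $\varphi_0=1$. Hence $\PP(U_0\in J,U_k\in J)\le P(J)^2+|a_k|P(J)$, which gives (D4). By the Cauchy--Schwarz inequality, the density $\int p_k(u,u+x)\,du$ of $U_k-U_0$ on the circle is at most $(1-|a_k|)^{-1}$. This gives the required bound.
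\end{proof}

\end{document}
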